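# A Short Proof of the Information Super-set Bound for Binary Reed-Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who stores data with a service provider may later want polynomials evaluated on it, without exposing any small subset of the data and without waiting for slow workers. For uniformly distributed data, Deng, Ramkumar and Raviv gave such a scheme, in which the number of workers is the size of an *information super-set* for a Reed-Muller code. They bounded this size for the binary code $RM(d,m)$ with $1\le d<m$ and $0<S<2^{m-d}$ stragglers. We give a shorter proof of their bound throughout this range. It rests on one observation about the lexicographically least monomial of a polynomial, and needs no matrix computation and no induction. We also give a brief proof of the guarantees of their scheme.

**Index Terms.** Perfect subset privacy, coded computing, Reed-Muller codes, information super-sets.

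## I. Introduction

Outsourcing a computation exposes the data to the provider, and makes the running time depend on the provider's slowest machines. Coded computing addresses both problems [9], but usually trusts the administrator who distributes the work. Deng, Ramkumar and Raviv [1] removed this assumption by adopting the *perfect subset privacy* of Raviv and Goldfeld [7].

In their scheme the user masks the data with a key of length $m$. The desired output is then the value, at the key, of a polynomial of degree at most $d$ in $m$ variables. Each worker evaluates this polynomial at one point, and the points must determine it even if $S$ answers are missing. Such a collection of points is an *$S$-information super-set*. The main quantitative result of [1], its Theorem 7, bounds the number of points needed over $\mathbb F_2$, for $1\le d<m$ and $0<S<2^{m-d}$.

The only proof of this bound that we know is the one in [1]. It treats first-order codes by row-reducing a generator matrix, and merges super-sets through a block-matrix form of the $(u,u+v)$-construction. It then counts the nodes of the resulting recursion tree by induction. We instead write down the point set in one step. For each nonzero polynomial, a single monomial identifies a subcube in which the set contains $S+1$ points where the polynomial is nonzero. The binomial coefficients in the bound simply count binary words.

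Section II fixes the model and the definitions. Section III treats the scheme, and Section IV proves the bound.

## II. Problem statement

### A. The computation model

We use the model of [1]. The data $\mathbf x\in\mathbb F_q^n$ and the key $\mathbf k\in\mathbb F_q^m$ are samples of independent uniform random variables $X$ and $K$. The user uploads an encoding $\tilde{\mathbf x}$, whose random variable is $\tilde X$, and retains only $\mathbf k$. The administrator gives each of $N$ workers a vector computed from $\tilde{\mathbf x}$.

Later, the user announces a polynomial $f$ of total degree at most $d$. Each worker evaluates $f$ on its vector, and up to $S$ workers fail to answer. The administrator sends the user $D$ field elements, which together with $\mathbf k$ must determine $f(\mathbf x)$.

### B. Perfect subset privacy

**Definition 1** ([7]). The encoding is *$r$-subset private* if $I(X_{\mathcal R};\tilde X)=0$ for every $\mathcal R\subseteq[n]$ of size $r$.

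A procedure as above with an $r$-subset private encoding is an *$(n,q,r,d,S)$-scheme*. Its costs are the number of workers $N$, the download $D$, and the key length $m$.

### C. Information super-sets

We regard $RM_q(d,m)$ as the space of functions $\mathbb F_q^m\to\mathbb F_q$ given by polynomials of total degree at most $d$. Its dimension is denoted by $\lambda(q,d,m)$. An *information set* is a set of $\lambda(q,d,m)$ points whose values determine the codeword.

**Definition 2** ([1]). A multiset $\mathcal T$ of more than $S$ points of $\mathbb F_q^m$ is an *$S$-information super-set* for $RM_q(d,m)$ if it still contains an information set after any $S$ members are deleted. Its least possible size is denoted by $L(q,d,m,S)$.

Let $\operatorname{wt}_{\mathcal T}(g)$ be the number of members of $\mathcal T$, counted with multiplicity, at which $g$ is nonzero. By linear algebra, a collection of points contains an information set exactly when no nonzero codeword vanishes on it. Hence Definition 2 is equivalent to

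$$
\operatorname{wt}_{\mathcal T}(g)\ge S+1\qquad\text{for every nonzero } g\in RM_q(d,m). \tag{1}
$$

We work only with (1). Unions of multisets add multiplicities, and therefore add weights.

**Remark 1.** Condition (1) concerns the distance of a punctured Reed-Muller code. Such codes were constructed by Dvir and Shpilka [3] and by Guruswami, Jin and Xing [5], with the aim of correcting a constant fraction of errors. Their approach differs from the one here, and we use none of their results.

### D. Our contributions

Both theorems below are due to [1]. Our contribution is their proofs.

- Theorem 1 gives the scheme over any finite field, assuming a masking code of dual distance at least $r+1$ and $d<m(q-1)$. It combines Theorems 1, 2 and 4 of [1].
- Theorem 2 is the bound of [1, Thm. 7] for $q=2$, with the same expression and the same range of parameters.

We do not revisit the nonbinary super-set constructions of [1].

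## III. A straggler-resilient scheme with $r$-subset privacy

**Theorem 1.** *Let $r\in[n]$ and $d<m(q-1)$. Suppose that there is an $[n,m]_q$ linear code whose dual has minimum distance at least $r+1$. Then there is an $(n,q,r,d,S)$-scheme with key length $m$, download $D=\lambda(q,d,m)$, and $N=L(q,d,m,S)$ workers.*

*Proof.* We use the encoding of [1], namely $\tilde{\mathbf x}=\mathbf x+\mathbf kG$, where $G$ generates the code. Given $\tilde X=\tilde{\mathbf x}$, every key is compatible with exactly one data vector, so $K$ is still uniform. By the dual distance assumption, any $r$ columns $G_{\mathcal R}$ of $G$ are independent. Thus $X_{\mathcal R}=\tilde{\mathbf x}_{\mathcal R}-KG_{\mathcal R}$ is uniform on $\mathbb F_q^r$ whatever the value of $\tilde{\mathbf x}$. This proves privacy.

Take a smallest $\mathcal T$ satisfying (1). For each member $\mathbf t$ of $\mathcal T$, one worker stores $\tilde{\mathbf x}-\mathbf tG$. Its answer is the value at $\mathbf t$ of
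$$g(\mathbf t)=f(\tilde{\mathbf x}-\mathbf tG),\qquad g\in RM_q(d,m).$$
Two codewords that agree with all the received answers differ on at most $S$ members of $\mathcal T$, so they are equal by (1). The administrator therefore recovers $g$ and sends its $\lambda(q,d,m)$ coefficients in a fixed basis. The user computes $g(\mathbf k)=f(\mathbf x)$. ∎

## IV. Information super-sets for binary Reed-Muller codes

From now on $q=2$, and we drop $q$ from the notation. Every function on $\mathbb F_2^m$ has a unique multilinear form $\sum_{\mathbf b}c_{\mathbf b}\mathbf t^{\mathbf b}$, where $\mathbf b\in\{0,1\}^m$ and $\mathbf t^{\mathbf b}=\prod_{i:\,b_i=1}t_i$. We write $|\mathbf b|$ for the number of ones in a word $\mathbf b$.

### A. $S$-information super-sets by puncturing

The first lemma is the classical distance bound of Muller [6], in the form used in [1].

**Lemma 1.** *If $0<S<2^{j-i}$, then any set of $2^j-2^{j-i}+S+1$ points of $\mathbb F_2^j$ is an $S$-information super-set for $RM(i,j)$.*

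*Proof.* Take a monomial of largest degree in a nonzero $g\in RM(i,j)$. It survives every assignment to the variables that it does not contain, and there are at least $2^{j-i}$ such assignments. Hence $g$ is nonzero at $2^{j-i}$ or more points. The set omits only $2^{j-i}-S-1$ points. ∎

### B. $S$-information super-sets for $RM(1,j)$

Put
$$
U(j,S)=\min\Big\{\,2^{j-1}+S+1,\ \ \lfloor S/2\rfloor(2j+1)+(S\bmod 2)(j+3)\Big\}.
$$

**Lemma 2.** *If $0<S<2^{j-1}$, then $L(1,j,S)\le U(j,S)$.*

*Proof.* The first term comes from Lemma 1. For the second, let $\mathbf e_1,\dots,\mathbf e_j$ be the unit vectors, indexed modulo $j$, and let $g$ be a nonzero affine function.

The multiset $\mathcal T_1=\{\mathbf 0,\mathbf 0,\mathbf e_1,\dots,\mathbf e_j,\mathbf 1\}$ has size $j+3$, and $\operatorname{wt}_{\mathcal T_1}(g)\ge2$. Indeed, if $g(\mathbf 0)=1$, count the two copies of $\mathbf 0$. Otherwise $g$ is a sum of variables. It is then nonzero at two unit vectors, unless it is a single variable $t_i$, which is nonzero at $\mathbf e_i$ and $\mathbf 1$.

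The next set is needed only when $S\ge2$, which forces $j\ge3$. Let $\mathcal T_2$ be the union, without repetitions, of the $j$ planes
$$P_i=\{\mathbf 0,\ \mathbf e_i,\ \mathbf e_{i+1},\ \mathbf e_i+\mathbf e_{i+1}\}.$$
It has size $2j+1$. The function $g$ is nonzero somewhere on $\mathcal T_2$, and has even weight on each plane. Weight one on $\mathcal T_2$ is therefore impossible, and weight two would require two points lying in exactly the same planes. There are no such points: $\mathbf 0$ lies in all the planes, $\mathbf e_i$ only in $P_{i-1}$ and $P_i$, and $\mathbf e_i+\mathbf e_{i+1}$ only in $P_i$. Thus $\operatorname{wt}_{\mathcal T_2}(g)\ge3$.

On the union of $\lfloor S/2\rfloor$ copies of $\mathcal T_2$ and $S\bmod2$ copies of $\mathcal T_1$, the weight of $g$ is at least $3\lfloor S/2\rfloor+2(S\bmod 2)\ge S+1$. ∎

Up to a permutation of the coordinates, $\mathcal T_2$ is the set of [1, Thm. 6]. The repeated origin in $\mathcal T_1$ removes the need to distinguish even and odd $j$.

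### C. $S$-information super-sets for $RM(d,m)$

**Theorem 2.** *Let $1\le d<m$ and $0<S<2^{m-d}$, and put $s=\lceil\log_2(S+1)\rceil$. If $d=1$, then $L(1,m,S)\le U(m,S)$. If $d\ge2$, then*
$$
L(d,m,S)\le\sum_{i=2}^{d}\binom{m-i-s-1}{d-i}\big(2^{i+s}-2^s+S+1\big)+\sum_{j=s+2}^{m-d+1}\binom{m-j-1}{d-2}U(j,S). \tag{2}
$$

Here $\binom{-1}{0}=1$. When $S+1$ is a power of two, the factor in the first sum is $2^{i+s}$, so (2) covers both cases of [1, Thm. 7].

The proof rests on the following lemma. Words are ordered lexicographically from the left, with $0<1$.

**Lemma 3.** *Let $g=\sum_{\mathbf b} c_{\mathbf b}\mathbf t^{\mathbf b}$ be a nonzero element of $RM(d,m)$, and let $\mathbf b^*$ be the least word with $c_{\mathbf b^*}\ne0$. For every prefix $\mathbf a$ of $\mathbf b^*$, substituting $\mathbf a$ for the first variables gives a nonzero polynomial $g(\mathbf a,\cdot)$ of degree at most $d-|\mathbf a|$.*

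*Proof.* Suppose that $c_{\mathbf b}\ne0$ and $\mathbf b$ does not begin with $\mathbf a$. Since $\mathbf b>\mathbf b^*$, at the first disagreement $\mathbf b$ has a one and $\mathbf a$ has a zero. So the substitution kills $\mathbf t^{\mathbf b}$. The remaining monomials, which include $\mathbf t^{\mathbf b^*}$, all have exponent words beginning with $\mathbf a$. They each lose the same $|\mathbf a|$ variables, and hence stay distinct. ∎

*Proof of Theorem 2.* The case $d=1$ is Lemma 2, so let $d\ge2$. Put $z=m-d-s\ge0$. If $z=0$, the right-hand side of (2) is $2^m-2^{m-d}+S+1$, and Lemma 1 applies. Assume that $z\ge1$.

Read a word of $\{0,1\}^m$ from the left, and stop on reaching its $z$-th zero or its $(d-1)$-th one, whichever comes first. This happens within $z+d-2<m$ letters. Call the part that was read a *stopping prefix*. To each stopping prefix $\mathbf a$, attach an $S$-information super-set $\mathcal T_{\mathbf a}$ for degree $d-|\mathbf a|$ in the remaining variables, as follows.

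1. *The last letter is the $z$-th zero.* Then $|\mathbf a|=d-i$ with $2\le i\le d$, and $\mathbf a$ has length $m-i-s$. The earlier letters can be arranged in $\binom{m-i-s-1}{d-i}$ ways. Lemma 1 gives $\mathcal T_{\mathbf a}$ for $RM(i,i+s)$, of size $2^{i+s}-2^s+S+1$.

2. *The last letter is the $(d-1)$-th one.* Then $\mathbf a$ has between $0$ and $z-1$ zeros, so its length is $m-j$ with $s+2\le j\le m-d+1$. The earlier letters can be arranged in $\binom{m-j-1}{d-2}$ ways. Lemma 2 gives $\mathcal T_{\mathbf a}$ for $RM(1,j)$, of size at most $U(j,S)$.

Both lemmas apply because $S<2^s$. Consequently the multiset
$$\mathcal T=\bigcup_{\mathbf a}\ \{\mathbf a\}\times\mathcal T_{\mathbf a}$$
has size at most the right-hand side of (2).

Now let $g\in RM(d,m)$ be nonzero, and let $\mathbf a$ be the stopping prefix of its least exponent word $\mathbf b^*$. By Lemma 3, $g(\mathbf a,\cdot)$ is nonzero and has degree at most $d-|\mathbf a|$. Therefore
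$$\operatorname{wt}_{\mathcal T}(g)\ge\operatorname{wt}_{\mathcal T_{\mathbf a}}\big(g(\mathbf a,\cdot)\big)\ge S+1,$$
which is (1). ∎

For example, let $d=4$, $m=7$ and $S=2$, so that $s=2$ and $z=1$. The stopping prefixes are $0$, $10$, $110$ and $111$. They carry $63$, $31$, $15$ and $9$ points respectively, so $118$ workers suffice.

**Remark 2.** The subcubes used above are the leaves of the recursion in [1], and the choice of where to stop is taken from there. Lemma 3 can be viewed as the $(u,u+v)$-decomposition followed along one path. Lexicographically ordered paths in this decomposition, including paths that stop at first-order codes, appear in Dumer's analysis of recursive decoding [2]. Pairing a lexicographically extreme monomial with coordinate-by-coordinate substitution is also a standard device; see [4]. A related study of how many evaluations are needed to tolerate stragglers is [8]. Our point is that a single such path verifies the whole construction, and that no recurrence has to be solved.

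**Remark 3.** Theorem 2 is the formula stated in [1], which does not agree with every entry of Table II there. For $(d,m,S)=(2,5,1)$ the formula gives $21$. The tabulated value $14$ is smaller than the dimension $16$ of the code.

## V. Conclusion

For $1\le d<m$ and $0<S<2^{m-d}$, the binary bound of Deng, Ramkumar and Raviv follows from the minimum distance of Reed-Muller codes, two small point sets for affine functions, and one substitution dictated by the least monomial. The block-matrix lemma, the recursion tree and its inductive enumeration are not needed. We do not claim that the bound is tight, and the exact value of $L(d,m,S)$ is not determined here.
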